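# On the sharp generalization rate of two-step training for deep operator networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-step method of Lee and Shin trains the trunk of a deep operator network (DeepONet) first and its branch second. Their generalization estimate decays in the width $N$ with an unspecified exponent that depends on the trained trunk. We determine the worst-case value of this exponent. Suppose the outputs have Kolmogorov widths of order $N^{-r}$, and the $K$ training inputs are evenly spread with fill distance $K^{-s}$. Then the error is of order $N^{-\rho}$ with $\rho=s(2r+1)/(2s+1)$, and this is sharp. We next show that reweighting the training samples, with weights computed from the data before training, restores the optimal order $N^{-r}$. The estimates are uniform over all inputs, hold for every near-minimizer of the trunk loss, and account for the dependence of the trunk on the random sensors. For Hölder-smooth outputs, a variant with a fully trainable tanh trunk is minimax optimal in the width, the number of training data and both numbers of sensors, up to a logarithmic factor in the output sensors.

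## 1. Introduction

A DeepONet [19] represents the output of an operator in a basis produced by a trunk network, with coefficients produced by a branch network. Lee and Shin [17] proposed to fit the trunk by least squares, orthonormalize it, and then fit the branch. For width $N$, $K$ training functions, $m_x$ input sensors and $m_y$ random output sensors, their main theorem states that for each input $f$,

$$\mathbb E\,\mathcal E_{\rm gen}^2(f)\lesssim N^{-r_{\mathcal G,\mathcal X,\mu^*}}+K^{-s}+m_x^{-\alpha}+m_y^{-r_t}.\tag{1.1}$$

Here $s$ and $\alpha$ are named as in their assumptions. The first exponent depends on the trained trunk $\mu^*$ and is not estimated, so (1.1) gives no a priori rate in $N$. The proof also applies a least-squares theorem for a fixed space [6] to a space trained on the same sensors. Finally, it assumes a stability condition that unconstrained ReLU trunks violate (Remark 4.6).

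This paper makes two contributions. The first is the exact rate of the original method. When the hidden layers of the trunk are accurate enough and the trunk loss is nearly minimized, we prove

$$\mathbb E\sup_f\mathcal E_{\rm gen}^2(f)\lesssim N^{-2\rho}+K^{-2s}+m_x^{-2\alpha}+\varepsilon,\qquad \rho=\frac{s(2r+1)}{2s+1}\tag{1.2}$$

(Theorem 4.9). We also prove that $\rho$ cannot be improved (Theorem 5.1). The sensor term $\varepsilon$ is of Monte Carlo type for unconstrained ReLU trunks. It equals $m_y^{-r_t}$ for tanh trunks with bounded hidden weights and a small ridge penalty. Since $\rho<r$ whenever $r>s$, the original method loses a power of $N$. With three input parameters and $r=2$, for example, its rate is $N^{-1}$.

The second contribution removes this loss. We keep the least-squares objective but weight the samples by a regularized optimal design. Then (1.2) holds with $r$ in place of $\rho$, and the inputs need not be evenly spread. Minimizing the largest residual gives the same exponent, and leads to matching minimax bounds in all four parameters, up to logarithms in $m_y$ (Theorem 5.2).

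Other analyses of DeepONets [16, 18, 13] and the minimax theory of [1] mainly concern errors averaged over inputs. The closest results on $\rho$ concern uniform errors of an exact proper orthogonal decomposition (POD). Such errors can be much larger than the average [15], and they were bounded by interpolation inequalities in [9, 21]. For $d_0$ parameters and a $C^2$ correlation kernel, Takhanov's bound [21] yields the exponent $(2r+\frac12)/(d_0+2)$. We obtain the sharp value $(2r+1)/(d_0+2)$ under a Lipschitz condition, for a basis that is trained from point values.

Greedy selection of snapshots attains the Kolmogorov rate [4], and determinant-maximizing selection is studied in [20]. Our weights instead make least-squares training itself attain that rate. The largest-residual objective is a form of worst-case PCA; see [8]. Rates beyond Monte Carlo for fully trainable networks are asked for in [5]. Stable sampling of tanh networks on compact sets of regular parameters is proved in [10].

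Two tools are borrowed. Lemma 3.1 adapts Gu's reverse Eckart–Young inequality [11]. Lemma 3.2 is the Kiefer–Wolfowitz argument [14] applied to ridge leverage scores [2], which have been used for worst-case subspace approximation in [7].

Section 2 fixes notation, and Section 3 presents the method and bounds its training residuals. Section 4 contains the generalization estimate, and Section 5 its sharpness. The longer proofs are in the appendices.

## 2. Problem Setup and Preliminaries

Let $(\mathcal X,d_{\mathcal X})$ be a metric space and $\omega$ a probability measure on $\Omega_y\subset\mathbb R^d$. The target is an operator $\mathcal G:\mathcal X\to L^2_\omega$. We write $\|\cdot\|$ for the $L^2_\omega$ norm and $|\cdot|$ for the Euclidean norm. An input $f$ is seen through a vector $\boldsymbol f\in\mathbb R^{m_x}$.

The training inputs $f_1,\dots,f_K$ are fixed, and $u_k=\mathcal G[f_k]$. The outputs are observed at $m=m_y\ge2$ independent points $y_i\sim\omega$, and $\|g\|_m^2=\frac1m\sum_i g(y_i)^2$. All random quantities below are assumed measurable.

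### 2.1. Deep Operator Networks

Let $\boldsymbol h(y;\nu)\in\mathbb R^n$ be the last hidden layer of the trunk, with hidden parameters $\nu$ in a set $\mathrm F$. The trunk is

$$\boldsymbol\phi(y;\mu)=(1,\;W\boldsymbol h(y;\nu)),\qquad \mu=(\nu,W),\quad W\in\mathbb R^{N\times n}.$$

An output bias is absorbed by the constant component. Let $V_\mu$ be the span of the $N+1$ components. For $z=(z_0,z')\in\mathbb R\times\mathbb R^n$, put

$$v_{\nu,z}=z_0+\boldsymbol h(\cdot;\nu)^\top z',$$

and let $\mathcal V$ be the class of all these functions. Every $V_\mu$ is contained in $\mathcal V$.

As in [17], predictions are truncated by $\mathfrak T_M(t)=\operatorname{sign}(t)\min\{M,|t|\}$. The generalization error of a DeepONet $O_{\rm net}$ is

$$\mathcal E_{\rm gen}(f)=\|\mathcal G[f]-\mathfrak T_MO_{\rm net}[\boldsymbol f]\|.$$

### 2.2. Sampling Inequalities

We use three known facts. For a space $\mathcal P$ with orthonormal basis $\{L_j\}$, let $\Lambda(\mathcal P)=\sup_y\sum_jL_j(y)^2$. For $r_t>0$, let $\kappa=(3\log\frac32-1)/(2+2r_t)$.

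**(F1)** [6, Theorem 1 and its correction]. If $\mathcal P$ is fixed and $\Lambda(\mathcal P)\le\kappa m/\log m$, then with probability at least $1-2m^{-r_t}$,

$$\tfrac12\|p\|^2\le\|p\|_m^2\le\tfrac32\|p\|^2\qquad\text{for all }p\in\mathcal P.$$

**(F2)** Let $\mathcal V_1,\mathcal V_2$ have pseudo-dimension at most $D$, where $D\ge1$, and let $t>0$. With probability at least $1-e^{-t}$, all $v_1\in\mathcal V_1$ and $v_2\in\mathcal V_2$ satisfy

$$\|\mathfrak T_Mv_1-\mathfrak T_Mv_2\|\le2\|v_1-v_2\|_m+CM\sqrt{(D\log m+t)/m}.$$

To see this, let $\mathcal N$ denote the largest $L^2$ covering number over empirical measures. For a class bounded by $b$, [12, Theorem 11.2] bounds the probability that some member has $\|g\|>2\|g\|_m+x$ by $3\mathcal N(\sqrt2x/24)e^{-mx^2/(288b^2)}$. Truncation does not increase pseudo-dimension, so each $\mathfrak T_M\mathcal V_i$ has $\mathcal N(x)\le(CM/x)^{CD}$ for $x\le M$ [12, Theorem 9.4]. Covering numbers multiply for the class of differences, and $\mathfrak T_M$ is 1-Lipschitz.

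**(F3)** If $|g|\le b$, then $\|g\|_m^2\le2\|g\|^2+b^2t/m$ with probability at least $1-e^{-t}$. This is Markov's inequality together with $\mathbb E\exp(m\|g\|_m^2/b^2)\le\exp((e-1)m\|g\|^2/b^2)$.

## 3. Method

### 3.1. Loss Function in Matrix Form

Fix a ridge parameter $\tau\ge0$. For a function $g$ on $\Omega_y$ and for $z\in\mathbb R^{1+n}$, define vectors in $\mathbb R^{m+n}$ by

$$\boldsymbol g=\big(m^{-1/2}(g(y_i))_{i\le m},\;0\big),\qquad J_\nu z=\big(m^{-1/2}(v_{\nu,z}(y_i))_{i\le m},\;\tau z'\big).$$

In particular, $\boldsymbol 1$ is the vector of the constant function. For $a=(a_0,a')\in\mathbb R^{1+N}$, let $\boldsymbol\Phi(\mu)a=J_\nu(a_0,W^\top a')$. Denote the ranges of $J_\nu$ and $\boldsymbol\Phi(\mu)$ by $H_\nu$ and $S_\mu$. The residual of the $k$-th sample is $e_k(\mu)=\operatorname{dist}(\boldsymbol u_k,S_\mu)$, that is,

$$e_k(\mu)^2=\min_a\big\{\|u_k-\boldsymbol\phi(\cdot;\mu)^\top a\|_m^2+\tau^2|W^\top a'|^2\big\}.$$

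For a probability vector $q\in\mathbb R^K$, let $\Sigma_q=\sum_kq_k\boldsymbol u_k\boldsymbol u_k^\top$. Eigenvalues $\lambda_j$ are listed in decreasing order and extended by zeros. By the Eckart–Young theorem,

$$\operatorname{tail}_j(\Sigma_q):=\sum_{i>j}\lambda_i(\Sigma_q)=\min_{\dim V\le j}\sum_kq_k\operatorname{dist}^2(\boldsymbol u_k,V).\tag{3.1}$$

### 3.2. Two-Step Training with Weights

Fix a tolerance $\eta>0$ and put $N'=\lfloor N/2\rfloor$. Define

$$\gamma=\eta^2+\frac1N\max_q\operatorname{tail}_{N'}(\Sigma_q),\qquad q^*\in\operatorname*{argmax}_q\,\log\det(\Sigma_q+\gamma I).\tag{3.2}$$

Both problems maximize a concave function over the simplex. They involve neither the network nor the exponents $r$ and $s$. We consider the uniform, weighted and maximum losses

$$\text{(U)}\ \ \frac1K\sum_ke_k(\mu)^2,\qquad\text{(W)}\ \ \sum_kq_k^*e_k(\mu)^2,\qquad\text{(M)}\ \ \max_ke_k(\mu)^2.$$

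**Step 1.** Choose any $\mu^*$ whose loss is within $\eta^2$ of the infimum. Apply Gram–Schmidt to the columns of $\boldsymbol\Phi(\mu^*)$, discarding dependent ones. This gives a matrix $T$ such that the columns of $Q=\boldsymbol\Phi(\mu^*)T$ are an orthonormal basis of $S_{\mu^*}$.

**Step 2.** Fit a branch network $\boldsymbol c$ to the pairs $(\boldsymbol f_k,\boldsymbol b_k)$, where $\boldsymbol b_k=Q^\top\boldsymbol u_k$. Set $O_{\rm net}[\boldsymbol f]=\boldsymbol\phi(\cdot;\mu^*)^\top T\boldsymbol c(\boldsymbol f)$.

Up to normalization, (U) with $\tau=0$ is the method of [17].

### 3.3. Optimization Error Analysis

Write $e_k=e_k(\mu^*)$, and let $\Pi$ be the orthogonal projector onto $S_{\mu^*}$. Put

$$\hat\delta=\inf_{\nu\in\mathrm F}\max_k\operatorname{dist}(\boldsymbol u_k,H_\nu),\qquad\hat d=\inf_{\dim V\le N'}\max_k\operatorname{dist}(\boldsymbol u_k,V).$$

Let $V\subset\mathbb R^{m+n}$ be a subspace with $\boldsymbol 1\in V$ and $\dim V\le N+1$. Its projection $\Pi_{H_\nu}V$ is spanned by $\boldsymbol 1$ and $N$ vectors of $H_\nu$, so it equals $S_\mu$ for some $\mu=(\nu,W)$. Comparing $\boldsymbol u_k$ with $\Pi_{H_\nu}\Pi_V\boldsymbol u_k$ and using Pythagoras gives

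$$e_k(\mu)^2\le\operatorname{dist}^2(\boldsymbol u_k,V)+\operatorname{dist}^2(\boldsymbol u_k,H_\nu).\tag{3.3}$$

The first lemma shows that a nearly optimal mean-square loss controls the residual in each single direction.

**Lemma 3.1.** *If $\mu^*$ minimizes $\sum_kq_ke_k(\mu)^2$ to within $\eta^2$, then every unit vector $x\perp S_{\mu^*}$ satisfies*

$$x^\top\Sigma_qx\le\frac2N\operatorname{tail}_{N'}(\Sigma_q)+\hat\delta^2+\eta^2.$$

*Proof.* Let $\Sigma^0$ be the compression of $\Sigma_q$ to $\boldsymbol 1^\perp$, and $E$ its compression to $S_{\mu^*}^\perp$. Apply (3.3) to the span of $\boldsymbol 1$ and the leading $N$ eigenvectors of $\Sigma^0$. This gives

$$\operatorname{tr}E=\sum_kq_ke_k^2\le\operatorname{tail}_N(\Sigma^0)+\hat\delta^2+\eta^2.$$

The space $S_{\mu^*}^\perp$ has codimension at most $N$ in $\boldsymbol 1^\perp$. By Cauchy interlacing, $\lambda_j(E)\ge\lambda_{j+N}(\Sigma^0)$, and so $\operatorname{tr}E\ge\lambda_1(E)+\operatorname{tail}_{N+1}(\Sigma^0)$. Hence

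$$\lambda_1(E)\le\lambda_{N+1}(\Sigma^0)+\hat\delta^2+\eta^2.$$

Finally, $\lambda_{N+1}(\Sigma^0)\le\lambda_{N+1}(\Sigma_q)\le\operatorname{tail}_{N'}(\Sigma_q)/(N+1-N')$. ∎

**Lemma 3.2.** *Let $x_1,\dots,x_K$ lie in a finite-dimensional Hilbert space, let $\Sigma_q=\sum_kq_kx_k\otimes x_k$, and let $\gamma>0$. If $q$ maximizes $\log\det(\Sigma_q+\gamma I)$ over the simplex, then for all $k$ and all $j\ge0$,*

$$\langle x_k,(\Sigma_q+\gamma I)^{-1}x_k\rangle\le j+\operatorname{tail}_j(\Sigma_q)/\gamma.$$

*Proof.* The derivative of the objective toward the $k$-th vertex is nonpositive. It equals the left side minus $\sum_i\lambda_i/(\lambda_i+\gamma)$. Bound the first $j$ terms of this sum by $1$ and the others by $\lambda_i/\gamma$. ∎

**Theorem 3.3.** *For loss (U), every $k$, and every nonempty $I\subset\{1,\dots,K\}$, with $q$ uniform,*

$$e_k\le\max_{l\in I}|\boldsymbol u_k-\boldsymbol u_l|+\Big[\frac K{|I|}\Big(\frac2N\operatorname{tail}_{N'}(\Sigma_q)+\hat\delta^2+\eta^2\Big)\Big]^{1/2}.$$

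*For losses (W) and (M), respectively,*

$$\max_ke_k^2\le5\hat d^2+3N(\hat\delta^2+\eta^2),\qquad\max_ke_k^2\le\hat d^2+\hat\delta^2+\eta^2.$$

*Proof.* The bound for (M) follows from (3.3), after adding $\boldsymbol 1$ to the spaces in the definition of $\hat d$. For the other two, assume $e_k>0$ and let $x=(I-\Pi)\boldsymbol u_k/e_k$, so that $e_k=x^\top\boldsymbol u_k$.

For (U), some $l\in I$ has $(x^\top\boldsymbol u_l)^2\le\frac K{|I|}x^\top\Sigma_qx$. Apply Lemma 3.1 and the triangle inequality.

For (W), Lemma 3.2 and (3.2) give $\boldsymbol u_k^\top(\Sigma_{q^*}+\gamma I)^{-1}\boldsymbol u_k\le N'+N\le3N/2$. By (3.1), $\operatorname{tail}_{N'}(\Sigma_q)\le\hat d^2$ for every $q$. The Cauchy–Schwarz inequality and Lemma 3.1 now give

$$e_k^2\le\frac{3N}2\,x^\top(\Sigma_{q^*}+\gamma I)x\le\frac{3N}2\Big(\frac{3\hat d^2}N+\hat\delta^2+2\eta^2\Big).\qquad∎$$

## 4. Generalization Error Analysis

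The constants in the following assumptions are deterministic and independent of $N,K,m_x,m$.

**Assumption 4.1 (Operators).** The operator $\mathcal G$ is $L$-Lipschitz, and $|\mathcal G[f](y)|\le M$. For each $j\ge0$, some subspace of $L^2_\omega$ of dimension at most $j$ is within $C_0(j+1)^{-r}$ of every $\mathcal G[f]$, where $r>0$.

These subspaces are unknown to the training method.

**Assumption 4.2 (Inputs and Sensors).** Let $s,\alpha>0$ and $\Delta=K^{-s}+m_x^{-\alpha}$. For a weighted Euclidean norm $\|\cdot\|_{w,2}$ and all $f,f'\in\mathcal X$,

$$\min_kd_{\mathcal X}(f,f_k)\lesssim\Delta,\qquad\|\boldsymbol f-\boldsymbol f'\|_{w,2}\lesssim d_{\mathcal X}(f,f')+m_x^{-\alpha}.$$

Both assumptions follow from the corresponding ones in [17]. For loss (U) only, we also need the training inputs to be evenly spread:

$$\#\{l:d_{\mathcal X}(f_k,f_l)\le t\}\gtrsim Kt^{1/s}\qquad\text{for all }k\text{ and }0<t\le1.\tag{4.1}$$

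**Example 4.3.** If $\mathcal X$ is a bi-Lipschitz image of $[0,1]^{d_0}$ and the $f_k$ form a uniform grid, then (4.1) holds with $s=1/d_0$. If $\mathcal X=\{1_{[0,t]}:0\le t\le1\}\subset L^2(0,1)$, with equispaced sensors and jump locations, then every condition on inputs in this paper holds with $s=\alpha=1/2$.

**Assumption 4.4 (Trunk Networks and Sensors).** One of the following holds.

- **(a)** The class $\mathcal V$ has finite pseudo-dimension $D$. In this case put $\varepsilon=(D+N)\log(Km)/m$.
- **(b)** There is a fixed space $\mathcal P$ with $\Lambda(\mathcal P)\le\kappa m/\log m$ such that each $v_{\nu,z}$ is uniformly within $\tau|z'|$ of some element of $\mathcal P$. In this case put $\varepsilon=m^{-r_t}$.

Case (a) holds for every ReLU architecture, with no restriction on the weights. For $p$ parameters and depth $\ell$, one has $D\lesssim p\ell\log p$ [3]. For frozen hidden layers and $\tau=0$, case (b) is the sensor condition of [17], applied to the span of the hidden layer. Case (b) also holds for trainable tanh layers.

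**Proposition 4.5.** *Let $\omega$ be uniform on $[-1,1]^d$, and let $0<\tau\le1$. Let $\mathrm F$ consist of tanh hidden layers of any fixed architecture, with arbitrary biases and with weight matrices satisfying*

$$\prod_j\max\{1,\tfrac4\pi\|W^j\|_{\infty\to\infty}\}\le B.$$

*Put $\ell=\lceil\log_2(2\sqrt n/\tau)\rceil$. If $\lceil2B\rceil^d\ell^{2d}\le\kappa m/\log m$, then Assumption 4.4(b) holds.*

*Proof.* For $|t|\le\pi/4$, the identity

$$\tanh(x+it)=\frac{\sinh2x+i\sin2t}{\cosh2x+\cos2t}$$

gives $|\tanh(x+it)|\le1$ and $|\operatorname{Im}\tanh(x+it)|\le\tan|t|\le\frac4\pi|t|$. By induction over the layers, each component $h_j$ of $\boldsymbol h$ is holomorphic and bounded by $1$ on $\{\|\operatorname{Im}y\|_\infty\le1/B\}$.

Split the domain into $\lceil2B\rceil^d$ equal cubes. For $y$ in a cube with center $y^0$, the function $\zeta\mapsto h_j(y^0+\zeta(y-y^0))$ is holomorphic and bounded by $1$ on $|\zeta|\le2$. By Cauchy's estimates, the Taylor polynomial of $h_j$ at $y^0$ of degree less than $\ell$ has error at most $2^{1-\ell}\le\tau/\sqrt n$ on that cube.

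Let $\mathcal P$ consist of the piecewise polynomials of coordinate degree less than $\ell$. Then $v_{\nu,z}$ is uniformly within $\tau|z'|$ of $\mathcal P$. The piecewise Legendre basis gives $\Lambda(\mathcal P)\le\lceil2B\rceil^d\ell^{2d}$. ∎

**Remark 4.6.** The condition in [17] is $\sup_\mu\Lambda(V_\mu)\le\kappa m/\log m$. It fails for unconstrained ReLU trunks on a cube with uniform measure, since these produce functions of arbitrarily small support. It is also insufficient for a bound valid for all near-minimizers.

For the latter, let $\omega$ be uniform on $[-1,1]$, $\tau=0$, $N=n=1$, $h(y;\nu)=\sin\nu\pi y$ with $\nu\in\mathbb N$, and $\mathcal G[f]=\sin\pi y$. Then $\Lambda(V_\mu)\le3$. By Dirichlet's simultaneous approximation theorem, for any sensors there are $\nu\ne1$ with arbitrarily small loss. Yet for these $\nu$, the space $V_\mu$ is orthogonal to the target.

**Assumption 4.7 (Branch Networks).** For each $f\in\mathcal X$ there is a probability vector $\chi$, supported on indices $k$ with $d_{\mathcal X}(f,f_k)\lesssim\Delta$, such that $|\boldsymbol c(\boldsymbol f)-\sum_k\chi_k\boldsymbol b_k|\lesssim\Delta$.

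The proof in [17] uses an interpolating branch with a uniformly bounded Lipschitz constant. Such a branch satisfies Assumption 4.7, with $\chi$ concentrated on a nearest input. The weaker assumption can always be met if the sensors resolve the inputs, in the sense that

$$d_{\mathcal X}(f,f')\lesssim\|\boldsymbol f-\boldsymbol f'\|_{w,2}+m_x^{-\alpha}.\tag{4.2}$$

**Proposition 4.8.** *Under Assumption 4.2 and (4.2), an explicit ReLU branch with three hidden layers satisfies Assumption 4.7. If the $\boldsymbol f_k$ are distinct, it fits the data of Step 2 exactly.*

*Proof.* Let $\sigma$ be the ReLU function, let $0<\theta\le\Delta$, and put $A_k(x)=\|x-\boldsymbol f_k\|_{w,2}^2$. The differences $A_k-A_l$ are affine. Define

$$g_k=\sigma\Big(1-\theta^{-2}\sum_l\sigma(A_k-A_l)\Big),\qquad\chi_k=\sigma\Big(1-\sum_{l<k}g_l\Big)-\sigma\Big(1-\sum_{l\le k}g_l\Big),$$

and let $\boldsymbol c=\sum_k\chi_k\boldsymbol b_k$. An index minimizing $A_k$ has $g_k=1$, so $\chi$ is a probability vector.

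If $\chi_k(\boldsymbol f)>0$, then $g_k(\boldsymbol f)>0$. Hence $A_k(\boldsymbol f)\le\min_lA_l(\boldsymbol f)+\theta^2\lesssim\Delta^2$, and (4.2) gives $d_{\mathcal X}(f,f_k)\lesssim\Delta$. If also $\theta\le\min_{k\ne l}\|\boldsymbol f_k-\boldsymbol f_l\|_{w,2}$, then $\chi_l(\boldsymbol f_l)=1$. ∎

It remains to measure the accuracy of the hidden layers. Let $\delta$ be any number for which there are deterministic $\nu_0\in\mathrm F$ and $z_1,\dots,z_K$ with

$$\Big\|\max_k|u_k-v_{\nu_0,z_k}|\Big\|+\tau\max_k|z_k'|\le\delta.\tag{4.3}$$

This is an approximation error of the architecture. It does not depend on $N$, on the sampled points, or on training.

**Theorem 4.9.** *Let Assumptions 4.1, 4.2, 4.4 and 4.7 hold, and for loss (U) let (4.1) hold. Then every two-step trained DeepONet satisfies*

$$\mathbb E\sup_{f\in\mathcal X}\mathcal E_{\rm gen}^2(f)\lesssim\mathcal R+K^{-2s}+m_x^{-2\alpha}+\varepsilon,$$

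*where, with $\rho=s(2r+1)/(2s+1)$,*

$$\mathcal R=\begin{cases}N^{-2\rho}+(\delta^2+\eta^2)^{2s/(2s+1)}&\text{for (U)},\\N^{-2r}+N(\delta^2+\eta^2)&\text{for (W)},\\N^{-2r}+\delta^2+\eta^2&\text{for (M)}.\end{cases}$$

*The hidden constant depends only on $L,M,C_0,r,s$ and the constants in Assumptions 4.2 and 4.7 and in (4.1). In case (b), the same bound holds if $\mathfrak T_M$ is replaced by the rescaling $v\mapsto v\min\{1,M/\|v\|\}$.*

*Proof.* See Appendix A. ∎

**Remark 4.10.** If $\delta^2+\eta^2\lesssim N^{-2r-1}$, then $\mathcal R\lesssim N^{-2\rho}$ for (U), while $\mathcal R\lesssim N^{-2r}$ for (W). The gain therefore needs no additional data, architecture or optimization accuracy. The doubling of $s$ and $\alpha$ relative to (1.1) comes only from keeping track of squares.

## 5. Sharpness of the Estimates

In this section $\omega$ is uniform on $[-1,1]^d$.

### 5.1. Uniform Weights

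The exponent $\rho$ is attained even at a training input, and whatever branch is used.

**Theorem 5.1.** *Let $r\ge s$. Suppose that (4.1) holds, together with the reverse inequality for $K^{-s}\le t\le1$. There are constants $c,C>0$ with the following property.*

*For every $N$ and every $K\ge CN^{\rho/s}$, there are a training input $f$ and an operator satisfying Assumption 4.1 with $L=2$, $M=1$, $C_0=2^r$, such that training with loss (U) gives*

$$\mathbb P\big(\mathcal E_{\rm gen}(f)\ge cN^{-\rho}\big)\ge\tfrac12.$$

*This holds for every branch and every trunk class satisfying Assumption 4.4 with $\delta^2+\eta^2+\varepsilon\le cN^{-2r-1}$.*

*Proof.* See Appendix B. ∎

The operator constructed has smooth outputs. By universal approximation, the last condition therefore holds for a sufficiently wide ReLU trunk with $\tau=0$, small $\eta$ and large $m$. So the theorem applies to the unmodified method of [17].

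### 5.2. Minimax Rates

Let $\beta>0$ and $r\ge\max\{s,\beta/d\}$. Let $\mathcal C$ be the class of operators that satisfy Assumption 4.1 with $L=M=C_0=1$ and have $\|\mathcal G[f]\|_{C^\beta}\le1$ for all $f$. Constants may now depend on $\beta$ and $d$.

**Theorem 5.2.** *(i) Let Assumption 4.2 and (4.2) hold. For all large $m$, there are $n,B,\tau^{-1},\eta^{-1}$, polynomially bounded in $m$, with the following property. Train a tanh trunk with one hidden layer, constrained as in Proposition 4.5, by loss (M), and use the branch of Proposition 4.8. With either truncation or rescaling,*

$$\sup_{\mathcal G\in\mathcal C}\mathbb E\sup_f\mathcal E_{\rm gen}^2(f)\lesssim N^{-2r}+K^{-2s}+m_x^{-2\alpha}+\Big(\frac{\log^{2d+1}m}m\Big)^{2\beta/d}.$$

*For loss (W), the last term is multiplied by $N$.*

*(ii) Suppose that for each $j$, the space $\mathcal X$ contains $j$ points at mutual distance $\gtrsim j^{-s}$. Suppose also that two inputs at distance $\gtrsim m_x^{-\alpha}$ have the same sensor vector. Consider any method that observes $\mathcal G$ at $K$ fixed inputs and at $m$ output sensors chosen independently of $\mathcal G$. Assume it returns a map $\boldsymbol f\mapsto\widehat{\mathcal G}[\boldsymbol f]$ with values in a possibly data-dependent space of dimension at most $N+1$. Then*

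$$\sup_{\mathcal G\in\mathcal C}\mathbb E\sup_f\|\mathcal G[f]-\widehat{\mathcal G}[\boldsymbol f]\|^2\gtrsim N^{-2r}+K^{-2s}+m_x^{-2\alpha}+m^{-2\beta/d}.$$

*Proof.* See Appendix C. ∎

The rescaled DeepONet in (i) is one of the methods allowed in (ii), so the bounds match up to the logarithm. For $\beta>d/2$, the rate in $m$ is faster than Monte Carlo, although every weight and bias of the trunk is trained.

## 6. Conclusions

The worst-case rate of two-step training in the width is $N^{-s(2r+1)/(2s+1)}$. It falls short of the Kolmogorov rate because an unweighted loss neglects output features that occur for few inputs. A single reweighting of the samples corrects this.

The results concern near-minimizers of the trunk loss and branches satisfying Assumption 4.7. They do not show that a gradient method finds either. We have not determined whether the dependence on $\delta$ for (U) and (W), or the logarithm in Theorem 5.2, can be improved.

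## Appendix A. Proof of Theorem 4.9

Let $v_k=v_{\nu_0,z_k}$ be as in (4.3), and put

$$\xi=\Big\|\max_k|u_k-v_k|\Big\|_m+\tau\max_k|z_k'|.$$

Then $\hat\delta\le\xi$, and $\mathbb E\xi^2\le\delta^2$ by Minkowski's inequality.

**Step 1: sampling estimates.** We construct an event $\mathcal A$ and a variable $\zeta\ge0$ with $\mathbb P(\mathcal A^c)\lesssim\varepsilon$ and $\mathbb E\zeta^2\lesssim\delta^2+\varepsilon$. On $\mathcal A$, the following will hold for all $k,l,\nu,z$:

$$\|u_k-\mathfrak T_Mv_{\nu,z}\|\lesssim|\boldsymbol u_k-J_\nu z|+\zeta,\tag{A.1}$$

$$|\boldsymbol u_k-\boldsymbol u_l|\lesssim d_{\mathcal X}(f_k,f_l)+\zeta,\tag{A.2}$$

$$\hat d\lesssim N^{-r}+\zeta.\tag{A.3}$$

Since (A.1) holds for all $\nu$ at once, it applies to a trunk that depends on the sensors.

*Case (b).* Let $\mathcal A$ be the event in (F1), and let $\zeta=\delta+\xi$. Choose $p_k\in\mathcal P$ uniformly within $\tau|z_k'|$ of $v_k$. Then $\|u_k-p_k\|\le\delta$ and $\|u_k-p_k\|_m\le\xi$.

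For $v=v_{\nu,z}$, choose $p\in\mathcal P$ uniformly within $\tau|z'|$ of $v$. On $\mathcal A$,

$$\begin{aligned}\|u_k-v\|&\le\delta+\tau|z'|+\sqrt2\,\|p_k-p\|_m\\&\le\delta+\tau|z'|+\sqrt2\,\big(\xi+\|u_k-v\|_m+\tau|z'|\big)\lesssim|\boldsymbol u_k-J_\nu z|+\zeta.\end{aligned}\tag{A.4}$$

Truncation and rescaling are projections onto closed convex sets containing $u_k$. Hence (A.1) holds for both.

Next, $\|u_k-u_l\|_m\le2\xi+\sqrt{3/2}\,(\|u_k-u_l\|+2\delta)$, which gives (A.2).

Let $V$ be the space from Assumption 4.1 with $j=N'$. Its $L^2_\omega$ projection onto $\mathcal P$ is within $CN^{-r}+\delta$ of each $p_k$. Together with (F1) and $\|u_k-p_k\|_m\le\xi$, this gives (A.3).

*Case (a).* Let $\zeta=\sqrt\varepsilon$. Apply (F2) to $\mathcal V$ and $\{u_k\}$ with $t=\log(Km)$. A union bound over $k$ gives (A.1) with probability at least $1-1/m$.

For (A.3) we need low-dimensional approximants that are also bounded. If $N<4$, the bound $\hat d\le M$ suffices. Otherwise, put

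$$j=\lfloor N/4\rfloor,\qquad \bar d=C_0(j+1)^{-r},\qquad \gamma'=\bar d^2/j.$$

Apply Lemma 3.2 to $u_1,\dots,u_K$ in their span in $L^2_\omega$, with parameter $\gamma'$. Call the resulting weights $q$ and the operator $\Sigma$. Since $\operatorname{tail}_j(\Sigma)\le\bar d^2=j\gamma'$, we have

$$\langle u_k,(\Sigma+\gamma'I)^{-1}u_k\rangle\le2j,$$

and at most $2j\le N'$ eigenvalues of $\Sigma$ exceed $\gamma'$.

Let $g_k$ be the projection of $u_k$ onto the corresponding eigenspace, and write $g_k=\Sigma x_k$ with $x_k$ in that eigenspace. For $\lambda\le\gamma'$ we have $1\le2\gamma'/(\lambda+\gamma')$, and for $\lambda>\gamma'$ we have $1/\lambda\le2/(\lambda+\gamma')$. Therefore

$$\|u_k-g_k\|^2\le4\bar d^2,\qquad\langle x_k,\Sigma x_k\rangle\le4j.$$

Since $g_k=\sum_lq_l\langle u_l,x_k\rangle u_l$, the Cauchy–Schwarz inequality gives $|g_k|\le2M\sqrt j$.

Now apply (F3) with $t=3\log(Km)$ to the functions $u_k-u_l$ and $u_k-g_k$. There are at most $2K^2$ of them, and each is bounded by $2M\sqrt N$. This gives (A.2) and (A.3) with probability at least $1-1/m$. Let $\mathcal A$ be the intersection of the two events.

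**Step 2: reduction to the residuals.** Work on $\mathcal A$. Fix $f$, take $\chi$ from Assumption 4.7, and choose $k$ with $\chi_k>0$. We can write $O_{\rm net}[\boldsymbol f]=v_{\nu^*,z}$ with $J_{\nu^*}z=Q\boldsymbol c(\boldsymbol f)$. Since $Q\boldsymbol b_l=\Pi\boldsymbol u_l$, estimate (A.2) gives

$$|\boldsymbol u_k-Q\boldsymbol c(\boldsymbol f)|\le\sum_l\chi_l\big(|\boldsymbol u_k-\boldsymbol u_l|+e_l\big)+\Big|\boldsymbol c(\boldsymbol f)-\sum_l\chi_l\boldsymbol b_l\Big|\lesssim\Delta+\zeta+\max_le_l.$$

Combine this with (A.1) and $\|\mathcal G[f]-u_k\|\lesssim\Delta$. Outside $\mathcal A$, the error is at most $2M$. Hence

$$\mathbb E\sup_f\mathcal E_{\rm gen}^2(f)\lesssim\mathbb E\big[1_{\mathcal A}\max_ke_k^2\big]+\Delta^2+\delta^2+\varepsilon.\tag{A.5}$$

**Step 3: the residuals.** For (W) and (M), insert Theorem 3.3, (A.3) and $\mathbb E\hat\delta^2\le\delta^2$ into (A.5).

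For (U), we may assume $\delta^2+\eta^2\le1$, since the error never exceeds $2M$. The weights $q$ are now deterministic. In (3.1), use the sampled version of the space from Assumption 4.1 with $j=N'$. Since $\mathbb E\|g\|_m^2=\|g\|^2$, this yields $\mathbb E\operatorname{tail}_{N'}(\Sigma_q)\lesssim N^{-2r}$.

Apply Theorem 3.3 with $I=\{l:d_{\mathcal X}(f_k,f_l)\le t\}$, where $0<t\le1$. By (4.1) and (A.2),

$$\mathbb E\big[1_{\mathcal A}\max_ke_k^2\big]\lesssim t^2+t^{-1/s}\Theta+\delta^2+\varepsilon,\qquad\Theta=N^{-2r-1}+\delta^2+\eta^2\le2.$$

Choose $t=(\Theta/2)^{s/(2s+1)}$. The first three terms are then $\lesssim\Theta^{2s/(2s+1)}\le\mathcal R$. ∎

## Appendix B. Proof of Theorem 5.1

**Step 1: the operator.** Let $\psi_j(y)=\sqrt2\cos(3^j\pi y^{(1)})$, where $y^{(1)}$ is the first coordinate. These functions and the constant $1$ are orthonormal. Put $Z=\operatorname{span}\{1,\psi_1,\dots,\psi_N\}$. By Zygmund's inequality for lacunary series [22, Chapter V, §8], there is an absolute constant $C_4$ with $\|p\|_{L^4_\omega}\le C_4\|p\|$ for all $p\in Z$.

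Let $b=c_0N^{-s}$ and $a=c_1N^{-\rho}$, with $c_1\le c_0\le\frac12$. The constants are chosen in the order $c_0,c_1,c,C$. Since $\rho\ge s$, we have $a\le b$. Take $C$ so large that $K^{-s}\le a/2$.

For small $c_0$, each ball of radius $2b$ about a training input contains at most $K/(2N)$ training inputs. We can therefore select training inputs $x_1,\dots,x_{N+1}$ at mutual distance greater than $2b$. Define

$$\mathcal G[f]=N^{s-r}\sum_{j=1}^N\big(b-d_{\mathcal X}(f,x_j)\big)_+\psi_j+\big(a-d_{\mathcal X}(f,x_{N+1})\big)_+\psi_{N+1}.$$

Each coefficient is 1-Lipschitz, and at most one is nonzero at any $f$. So $L=2$ and $M=1$ are admissible. All outputs are within $N^{-r}$ of $\operatorname{span}\{\psi_{N+1}\}$, and they span $N+1$ dimensions. So $C_0=2^r$ is admissible.

**Step 2: the trunk nearly contains $Z$.** Work on $\mathcal A\cap\{\xi\le2\delta\}$, in the notation of Appendix A. This event has probability at least $\frac34-O(\varepsilon)$.

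Apply (3.3) to the sampled version of $Z$. Only $O(Ka^{1/s})$ training outputs lie outside $Z$, and each of these is bounded by $\sqrt2a$. Hence

$$\frac1K\sum_ke_k^2\lesssim a^{2+1/s}+\delta^2+\eta^2\le(c_1^{2+1/s}+c)N^{-2r-1}.$$

For each $j\le N$, there are $\gtrsim K/N$ training inputs within $b/2$ of $x_j$. Their outputs are $t\psi_j$ with $t\ge c_0N^{-r}/2$. It follows that

$$\sum_{j\le N}\operatorname{dist}^2(\boldsymbol\psi_j,S_{\mu^*})\lesssim c_1^{2+1/s}+c.$$

In case (b), (A.4) gives $\operatorname{dist}(u_k,V_{\mu^*})\lesssim e_k+\delta$. So the same bound holds for $\sum_{j\le N}\operatorname{dist}^2(\psi_j,V_{\mu^*})$ in $L^2_\omega$. Choose $c_1$ and $c$ so that these sums are at most $1/100$.

**Step 3: every trunk function is close to $Z$.** We claim that for each $v\in V_{\mu^*}$ there is $p\in Z$ with

$$\|\mathfrak T_1(tv)-\mathfrak T_1(tp)\|\le\frac{t\|p\|}5+\frac a{10}\qquad\text{for all }0<t\le1.\tag{B.1}$$

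In case (b), the Cauchy–Schwarz inequality gives $\operatorname{dist}(p,V_{\mu^*})\le\|p\|/10$ for all $p\in Z$. The orthogonal projection from $Z$ to $V_{\mu^*}$ is thus injective. It is onto, because $\dim V_{\mu^*}\le\dim Z$. So each $v$ is within $\|p\|/10$ of some $p\in Z$, and (B.1) follows.

In case (a), we have $\Lambda(Z)\le2N+1$ and $N\log m/m\le\varepsilon\le c$. Intersect our event with the event of (F1) for $Z$, with $r_t=1$. Intersect it also with the event of (F2) for $\mathcal V$ and $Z$, with $t=\log m$. This costs probability at most $3/m$.

For $p\in Z$ we now have $|\boldsymbol p|\ge\|p\|/\sqrt2$ and $|\boldsymbol p-\Pi\boldsymbol p|\le\|p\|/10$. The same dimension count shows that $p\mapsto\Pi\boldsymbol p$ maps $Z$ onto $S_{\mu^*}$. So for each $v$ there is $p\in Z$ with $\|v-p\|_m\le\|p\|/10$. Then (F2) gives (B.1), because $\sqrt\varepsilon\le\sqrt c\,N^{-\rho}$ and $c$ is small relative to $c_1^2$.

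In both cases, for small $c$, the event used has probability at least $\frac12$.

**Step 4: the error at $x_{N+1}$.** Let $v$ be the network output at $x_{N+1}$, where the target is $a\psi_{N+1}$. Take $p$ from (B.1), and put $R=1/(5C_4^2)$. Every $g\in Z$ with $\|g\|\le R$ satisfies

$$\|g-\mathfrak T_1g\|\le\|g\|_{L^4_\omega}^2\le\|g\|/5.$$

If $\|p\|\le R$, then since $\psi_{N+1}\perp Z$,

$$\|a\psi_{N+1}-\mathfrak T_1v\|\ge\sqrt{a^2+\|p\|^2}-\tfrac25\|p\|-\tfrac a{10}\ge\Big(\tfrac{\sqrt{21}}5-\tfrac1{10}\Big)a\ge\tfrac a2.$$

If $\|p\|>R$, take $t=R/\|p\|$. For small $c_1$,

$$\|\mathfrak T_1v\|\ge\|\mathfrak T_1(tv)\|\ge\tfrac35R-\tfrac a{10}\ge2a.$$

In either case $\mathcal E_{\rm gen}(x_{N+1})\ge a/2\ge cN^{-\rho}$. ∎

## Appendix C. Proof of Theorem 5.2

**(i)** We first bound $\delta$. Let $B\ge2d$ and $\|u\|_{C^\beta}\le1$. Extend $u$ to a $2\pi$-periodic function with $C^\beta$ norm $O(1)$. By Jackson's theorem, $u$ is uniformly within $O(B^{-\beta})$ of a trigonometric polynomial of coordinate degree at most $B/(2d)$. This polynomial has $O(B^d)$ terms $\varphi(k\cdot y)$ with bounded coefficients, where $\varphi\in\{\cos,\sin\}$ and $\|k\|_1\le B/2$.

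For both choices of $\varphi$,

$$\int_{\mathbb R}\operatorname{sech}^2(x-b)\varphi(b)\,db=c_*\varphi(x),\qquad c_*=\frac\pi{\sinh(\pi/2)}.$$

Partition $[-B,B]$ by $O(B^{\beta+d+1})$ points $b_i$ with spacing at most $B^{-\beta-d}$. Restrict the integral to $[-B,B]$, and replace $\varphi$ by $\varphi(b_i)$ on each interval. For $|x|\le B/2$ this gives

$$\Big|c_*\varphi(x)-\sum_i\varphi(b_i)\big[\tanh(x-b_i)-\tanh(x-b_{i+1})\big]\Big|\le2B^{-\beta-d}+4e^{-B}.$$

The neurons $\tanh(k\cdot y-b_i)$ do not depend on $u$, and they satisfy the weight constraint. Their number is $n\lesssim B^{2d+\beta+1}$. They approximate $u$ uniformly to within $O(B^{-\beta})$, with coefficients satisfying $|z'|\lesssim\sqrt n$. With $\tau=n^{-1/2}B^{-\beta}$, we can therefore take $\delta\lesssim B^{-\beta}$.

Now set

$$\eta=B^{-\beta},\qquad r_t=2\beta/d,\qquad B=c\,(m/\log^{2d+1}m)^{1/d}.$$

In Proposition 4.5 we have $\ell\lesssim\log m$, uniformly in $c\le1$. Its hypothesis thus holds for small $c$. Theorem 4.9 and Proposition 4.8 give the claim.

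**(ii)** It suffices to prove each of the four lower bounds separately.

*Width.* Choose $2N+2$ inputs $x_j$ at mutual distance greater than $2b$, with $b\asymp N^{-s}$. Choose as many orthonormal tensor-product cosines $\psi_j$, with frequencies $O(N^{1/d})$. Since $r\ge\max\{s,\beta/d\}$, the operator

$$\mathcal G[f]=cN^{s-r}\sum_j\big(b-d_{\mathcal X}(f,x_j)\big)_+\psi_j$$

lies in $\mathcal C$ for small $c$. Every space $V$ of dimension at most $N+1$ has $\sum_j\operatorname{dist}^2(\psi_j,V)\ge N+1$. So the error at some $x_j$ is $\gtrsim N^{-r}$.

*Training data.* Among $K+1$ inputs at mutual distance $\gtrsim K^{-s}$, one is at distance $\gtrsim K^{-s}$ from every $f_k$. Consider the operators $\mathcal G_\pm[f]=\pm\min\{1,\min_kd_{\mathcal X}(f,f_k)\}$, whose outputs are constant in $y$. They lie in $\mathcal C$, produce the same data, and differ by $\gtrsim K^{-s}$ at that input.

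*Input sensors.* Let $f'$ and $f''$ be the two inputs with equal sensor vectors. The operator $\mathcal G[f]=\min\{1,d_{\mathcal X}(f,f')\}$ lies in $\mathcal C$. Its values at $f'$ and $f''$ differ by $\gtrsim m_x^{-\alpha}$, while the two predictions coincide.

*Output sensors.* Split the domain into $\ell^d$ equal cubes, where $\ell=\lceil(2m)^{1/d}\rceil$. Inside each cube, place a rescaled copy of a fixed smooth bump, with height $c\ell^{-\beta}$ and an independent random sign. Let $u$ be their sum. The constant operator $\mathcal G[f]=u$ lies in $\mathcal C$ for small $c$.

At least half of the bumps vanish at every sensor, and their signs are independent of the data. Each of them contributes $\gtrsim\ell^{-2\beta-d}$ to the squared error averaged over the signs. Hence some choice of signs has expected squared error $\gtrsim m^{-2\beta/d}$. ∎
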